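# Learning Curves under Targeted Poisoning: A Trichotomy and the Exact Need for Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning from a fixed distribution when an adversary who sees the test example may replace a fraction $\eta_n\to0$ of the $n$ training examples. Chornomaz, Koren, Moran, and Waknine (2025) proved that the worst-case excess error is $\widetilde\Theta(\sqrt{d\eta})$ for VC dimension $d$. Their hard distribution depends on $\eta$, so their result does not determine how the error decays on any one distribution.

We determine the optimal decay for every vanishing budget. There are exactly three possibilities. A class without an infinite Littlestone tree has rate $e^{-o(n)}$, attained deterministically, however slowly the budget vanishes. A class with an infinite Littlestone tree but no infinite VCL tree has rate $\sqrt{\eta_n}$. All other classes require arbitrarily slow rates.

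Randomness improves the rate only in the middle case, where we find its exact value: with $k$ random bits, private or public, the optimal rate is $\sqrt{\eta_n}+2^{-k}\min\{1,\eta_n\sqrt n\}$. Our main tool shows that, in the absence of an infinite VCL tree, poisoned data suffice to identify exactly one fixed VC class that contains an optimal classifier.

## 1 Introduction

Consider a bank that retrains its credit model as records accumulate. An applicant who controls some accounts can plant records designed to change a single decision, his own. The population stays the same from one retraining to the next. The number of planted records may grow, but more slowly than the data set. The bank would like to know how quickly the applicant's advantage disappears.

Minimax bounds do not answer this question, because they let the population change whenever the poisoned fraction changes. The question concerns *learning curves*: the distribution is fixed first, and only then does the sample grow.

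### 1.1 Main Results

We describe the model informally here. Section 4 gives the definitions and a standard regularity assumption on the class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *vanishing budget* is a sequence $\eta_n\to0$ with $\eta_n\ge1/n$, known to the learner.

> **Learning Curves under Targeted Poisoning**
>
> A distribution $\mathcal D$ over labeled examples is fixed once. Then, for each sample size $n$:
> 1. A sample $S\sim\mathcal D^n$ and an independent target $(x,y)\sim\mathcal D$ are drawn.
> 2. Knowing both, the adversary replaces at most $\eta_nn$ entries of $S$.
> 3. The learner is trained on the result and tested on $(x,y)$.
>
> The excess error is the probability of a mistake minus the smallest error of $\mathcal H$ on $\mathcal D$.

Gao, Karbasi, and Mahmoody (2021) showed that VC classes remain learnable under every vanishing budget. Hanneke et al. (2022) found the realizable minimax error $\Theta(d\eta)$, and showed that deterministic learners can fail completely in the agnostic case. Chornomaz et al. (2025) proved that randomized learners attain excess error $\widetilde\Theta(\sqrt{d\eta})$. They also raised the question of learning curves, and showed that for fixed $\eta$ one distribution forces excess error $\Omega(\sqrt{d\eta})$ for infinitely many $n$. That distribution is chosen after $\eta$, which leaves the following open.

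> **Main Question.** On a fixed distribution, how fast can the excess error decay as the poisoned fraction vanishes? How much randomness does the learner need?

Call a positive function $R$ an *achievable rate* if some learner has, for every $\mathcal D$, excess error at most $C_{\mathcal D}R(n)$ for all $n$. The answer depends on the two kinds of trees that govern learning curves on clean data (Bousquet et al., 2021).

> **Theorem 1 (Main Result).** Let $|\mathcal H|\ge2$, and let $(\eta_n)$ be any vanishing budget.
>
> 1. Suppose $\mathcal H$ has no infinite Littlestone tree. For every $\psi(n)=o(n)$, a deterministic learner achieves the rate $e^{-\psi(n)}$. No learner has excess error $e^{-\Omega(n)}$ on every distribution.
> 2. Suppose $\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree. Then $R$ is achievable if and only if $R(n)=\Omega(\sqrt{\eta_n})$. Moreover, some learner has excess error $o(\sqrt{\eta_n})$ on every distribution if and only if $\eta_nn\to\infty$.
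> 3. Suppose $\mathcal H$ has an infinite VCL tree. Then no rate tending to zero is achievable.

The first case contains finite classes, thresholds on $\mathbb N$, and some classes of infinite VC dimension. The second contains thresholds on $\mathbb R$ and halfspaces. The third contains the class of finite subsets of $\mathbb N$. The two assertions of part 2 are compatible because the little-$o$ factor can vanish arbitrarily slowly, depending on $\mathcal D$.

Without poisoning, Hanneke and Moran (2026) found four rates: $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, and arbitrarily slow. Theorem 1 shows that a single poisoned example destroys both $e^{-n}$ and $o(n^{-1/2})$. In contrast, the rate $e^{-o(n)}$ survives every sublinear number of poisoned examples.

#### 1.1.1 How Many Random Bits?

Randomness does not change the rate in the first and third cases. In the second case we determine the whole tradeoff.

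> **Theorem 2 (Random Bits).** Let $\mathcal H$ have an infinite Littlestone tree but no infinite VCL tree, and let $(\eta_n)$ be a vanishing budget. A rate $R$ is achievable with $k_n$ fair random bits if and only if
> $$R(n)=\Omega\Big(\sqrt{\eta_n}+2^{-k_n}\min\{1,\eta_n\sqrt n\}\Big).$$
> The upper bound holds when the adversary sees the bits, and the lower bound holds when it does not.

With $b=\eta_nn$ poisoned examples, the optimal rate is thus $\sqrt{b/n}$ for randomized learners and $\min\{1,b/\sqrt n\}$ for deterministic ones. Up to an additive constant, closing this gap takes exactly $\frac12\log_2\min\{b,n/b\}$ bits.

#### 1.1.2 Fixed Budgets

We also return to the setting of Chornomaz et al., in which $\eta$ stays constant as $n$ grows. Let $\mathtt{plateau}_{\mathcal D}(\eta)$ be the upper limit of the excess error as $n\to\infty$.

> **Theorem 3 (Fixed Budgets).**
>
> 1. If $\mathcal H$ has no infinite Littlestone tree, then a deterministic learner has $\mathtt{plateau}_{\mathcal D}(\eta)=0$ for every $\mathcal D$ and all $\eta$ below some $\eta_{\mathcal D}>0$.
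> 2. If $\mathcal H$ has no infinite VCL tree, then some learner has $\mathtt{plateau}_{\mathcal D}(\eta)\le o(\sqrt\eta)$ as $\eta\to0$, for every $\mathcal D$.
> 3. If $\mathcal H$ has an infinite Littlestone tree, then for every learner and every positive $\varphi(\eta)=o(\sqrt\eta)$, some $\mathcal D$ has $\mathtt{plateau}_{\mathcal D}(\eta)\ge\varphi(\eta)$ for arbitrarily small $\eta$.

So the absence of an infinite Littlestone tree characterizes the classes for which every distribution tolerates a constant fraction of targeted poison at no asymptotic cost.

### Organization

Section 2 explains the ideas, and Section 3 discusses earlier work. Section 4 contains the definitions and the results we quote. All proofs are in Section 5.

## 2 Technical Overview

### 2.1 Lower Bounds

**One coin.** Consider a single point whose label has bias $\theta$. As $\theta$ crosses $1/2$, the learner must change its prediction. A slow change costs accuracy, and a fast change can be exploited. This conflict gives the $\sqrt\eta$ bound of Chornomaz et al.

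No *fixed* coin is hard, however. Let the learner switch at $1/2+\tau_n$, where $\tau_n\to0$ slowly. Then every fixed bias is eventually far from the switching point, on a side where the prediction is optimal.

**A new coin at each scale.** An infinite Littlestone tree defeats this strategy. We can append a light coin to a branch, choose its bias to be hard at some large $n$, and continue below its more likely label. The limit is one distribution that is hard infinitely often.

### 2.2 Upper Bounds

**Identifying a VC class.** The near-optimal classifiers form a compact set in the pointwise closure of $\mathcal H$. The adversary can perturb this set, so we need a selection that ignores small perturbations. We well-order the clopen sets by a Cantor–Bendixson rank and take the first one that *contains* the near-optimal set. This choice stabilizes as the set shrinks.

The highest-ranking part of the chosen set contains an optimal classifier. It is a VC class when there is no infinite VCL tree, and it is finite when there is no infinite Littlestone tree.

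**Heavy-tailed perturbations.** We next need to learn a VC class at rate $\sqrt\eta$, without the logarithm in the known bound. We run empirical risk minimization on about $1/\eta$ examples, together with randomly labeled examples whose weights follow a power law. An extra example of weight $w$ lowers the expected minimum exactly when its two labels are within $w$ of a tie. The total decrease is small, so near-ties are rare. An attack can change a prediction only at a near-tie.

**Going below the square root.** We fix the labels of progressively larger random sets of points, and stop at random when this choice becomes unstable. On a fixed distribution, any fixed number of these choices is eventually stable and optimal. Only a class of vanishing diameter remains to be learned.

**Saving random bits.** The order of the sample supplies a nearly uniform number, which $b$ replacements move by only $O(b/\sqrt n)$. We use it for the low-order digits of the seed.

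## 3 Related Work

The closest results on targeted poisoning are those of Gao et al. (2021), Hanneke et al. (2022), and Chornomaz et al. (2025), described above. Our coin lemma refines the arguments of the last two papers so that they cover every budget and every seed length. Balcan et al. (2022) study certified predictions under targeted attacks. For attacks that do not depend on the test point, Blanc (2026) and Klivans et al. (2026) obtain optimal errors with randomized hypotheses.

Bousquet et al. (2021) classified realizable learning curves on clean data, and Hanneke and Moran (2026) classified agnostic ones. We take from them the two kinds of trees and the idea of supporting a hard distribution on a branch. Our rank is a topological relative of their ordinal game values. Here it selects a class that does not depend on the realized sample, and this is what makes the selection immune to poisoning.

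Several other ingredients have precedents. Dagan and Feldman (2020) learn VC classes stably through a cover and the exponential mechanism, at the cost of a logarithm. Perturbing an empirical objective comes from online learning (Kalai and Vempala, 2005), where Haghtalab et al. (2022) use randomly labeled examples. Our stopping rule uses distance to instability, in the spirit of Dwork and Lei (2009). Moving a threshold away from a tie is the idea behind Hodges' superefficient estimator. Extracting bits from ordered pairs is due to von Neumann (1951).

Our results are information-theoretic, and we make no claim that the identification step is computable.

## 4 Preliminaries

Let $\mathcal Z=\mathcal X\times\{0,1\}$. For $f:\mathcal X\to[0,1]$, put $\ell(f,(x,y))=|f(x)-y|$. Write $L_S(f)$ and $L_{\mathcal D}(f)$ for the average loss on a sample and on a distribution, and put $\mathtt{opt}=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. Distances between samples are normalized Hamming distances, and $B_\eta(S)$ is the ball of radius $\eta$. We assume $1/n\le\eta\le1/4$ throughout. The letters $c,C$ denote positive universal constants.

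A learner $\mathcal A$ receives a sample, the budget $\eta$, and a random seed, and returns a classifier. We write $\mathcal A(S)(x)$ for the probability, over the seed, that it predicts $1$ at $x$.

**Definition (Adversarial loss and excess error).**
$$L_{\mathcal D,\eta}(\mathcal A,n)=\mathop{\mathbb E}_{S\sim\mathcal D^n,\,z\sim\mathcal D}\ \sup_{S'\in B_\eta(S)}\ell(\mathcal A(S'),z),\qquad \mathtt{excess}_{\mathcal D,\eta}(\mathcal A,n)=L_{\mathcal D,\eta}(\mathcal A,n)-\mathtt{opt}.$$

In this definition the seed is private. When it is public, the supremum is taken after the seed is drawn. With unlimited randomness the two models are equivalent (Chornomaz et al., 2025, Theorem 2), so Theorems 1 and 3 hold in both.

**Definition (Trees).** In a *Littlestone tree*, each node carries one point and has one child for each label. In a *VCL tree*, each node at depth $k\ge0$ carries $k+1$ points and has one child for each labeling of them. In both cases, the labeled points along every finite path from the root must be consistent with some $h\in\mathcal H$. A tree is *infinite* if it has no leaves.

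Every infinite VCL tree contains an infinite Littlestone tree.

**Regularity.** We assume that $\mathcal X$ is a standard Borel space, that the concepts are Borel, and that some countable subclass is dense in $\mathcal H$ under pointwise convergence. Beyond this, as is usual in work on poisoning, we take suprema and learning rules to be measurable. All of this is automatic when $\mathcal X$ is countable.

Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in $\{0,1\}^{\mathcal X}$. It is compact, and it has the same restrictions to finite sets as $\mathcal H$.

We quote three results.

**Fact A (van Handel, 2013).** Suppose $\mathcal H$ contains no sequence $(h_i)$ for which every element of $\{0,1\}^{\mathbb N}$ has the form $(h_i(x))_i$. Then for every probability measure $\mu$ and every $\varepsilon>0$, the class is covered by finitely many brackets $\{f:l\le f\le u\}$, with $l,u$ measurable and $\int(u-l)\,d\mu\le\varepsilon$.

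**Fact B (Standard VC bounds).** Let $G$ have VC dimension at most $d\ge1$. Let $x_1,\dots,x_k$ be independent with law $\mu$, and let $\sigma_1,\dots,\sigma_k$ be independent fair signs.

1. We have $\mathbb E_{S\sim\mathcal D^n}\sup_G|L_S-L_{\mathcal D}|\le C\sqrt{d/n}$.
2. For $k\ge2$, the supremum of $\mu(f\ne g)$ over pairs in $G$ that agree on $x_1,\dots,x_k$ has expectation at most $Cd\log(k)/k$.
3. If $\mu(f\ne g)\le\Delta\le1$ for all $f,g\in G$, then
$$\mathbb E\sup_{f\in G}\frac1k\sum_i\sigma_if(x_i)\le C\sqrt{\frac{d\Delta\log(e/\Delta)}k}+\frac{Cd\log(e/\Delta)}k .$$

Item 2 is the $\varepsilon$-net theorem (Haussler and Welzl, 1987). Items 1 and 3 follow from the entropy bound of Haussler (1995) and the moment inequality of Giné and Koltchinskii (2006).

**Fact C (Consequence of Harper, 1966).** Let $E\subseteq\{0,1\}^n$ have uniform measure $\mu$, and let $b\ge1$ be an integer. The points within $b$ coordinate changes of both $E$ and its complement have measure at least $c\min\{\mu,1-\mu\}\min\{1,b/\sqrt n\}$.

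## 5 Proofs

### 5.1 Proof of Theorem 1

#### 5.1.1 Upper bounds

For $S=(z_1,\dots,z_n)$, let $\widehat R(S)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n|\sum_i\sigma_i\ell(h,z_i)|$.

**Lemma 4.** Suppose $\mathcal H$ has no infinite VCL tree, and fix $\mathcal D$. Then $L_{\mathcal D}$ is well defined and continuous on $\overline{\mathcal H}$, its minimum is $\mathtt{opt}$, and $\mathbb E\widehat R(S)\to0$.

*Proof.* Suppose that a sequence $(h_i)$ as in Fact A exists. Choose $x_k$ so that $h_i(x_k)$ is the $k$-th binary digit of $i$, for all $i$. Every finite set of these points is shattered, which gives an infinite VCL tree. Hence there is no such sequence, and finite bracket covers exist at every scale.

Brackets are closed, so they also cover $\overline{\mathcal H}$. Every member of $\overline{\mathcal H}$ is therefore measurable for the completion of the marginal of $\mathcal D$. The law of large numbers, applied to the endpoints of the brackets, gives $\mathbb E\widehat R(S)\to0$ and $\sup_{\overline{\mathcal H}}|L_S-L_{\mathcal D}|\to0$ almost surely. Each $L_S$ is continuous, hence so is $L_{\mathcal D}$. Its minimum is $\mathtt{opt}$ because $\mathcal H$ is dense. ∎

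**Lemma 5 (A locally constant selection).** Suppose $\mathcal H$ has no infinite VCL tree, and call a class *small* if its VC dimension is finite. One can assign to every nonempty closed $K\subseteq\overline{\mathcal H}$ an open set $U(K)\supseteq K$ and a small class $\mathrm{core}(K)$ that meets $K$, such that
$$K\subseteq K'\subseteq U(K)\text{ and }K'\text{ closed}\quad\Longrightarrow\quad\mathrm{core}(K')=\mathrm{core}(K).$$
If $\mathcal H$ has no infinite Littlestone tree, the same holds with *small* meaning finite.

*Proof.* Both notions of smallness are preserved by subsets and finite unions. Put $H^0=\overline{\mathcal H}$. Obtain $H^{\alpha+1}$ from $H^\alpha$ by removing every clopen set whose intersection with $H^\alpha$ is small. At limit ordinals, take intersections. All these sets are closed.

Suppose $H^{\alpha+1}=H^\alpha\ne\emptyset$. Then no nonempty subclass obtained from $H^\alpha$ by fixing finitely many labels is small. In the first case, each such subclass shatters sets of every finite size. In the second, each shatters a point. We can therefore grow the forbidden infinite tree node by node, a contradiction. So the sequence decreases strictly until it is empty.

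By compactness, every nonempty closed $K$ has a largest ordinal $\alpha$ with $K\cap H^\alpha\ne\emptyset$. Call it the *rank* of $K$. The compact set $K\cap H^\alpha$ is covered by finitely many of the removed clopen sets, so it is small.

Well-order the nonempty clopen sets so that their ranks are nondecreasing. Let $U(K)$ be the first one containing $K$. If its rank is $\alpha$, put $\mathrm{core}(K)=U(K)\cap H^\alpha$, which is small.

Let $K$ have rank $\beta$. The disjoint closed sets $K$ and $H^{\beta+1}$ are separated by a clopen set, so $U(K)$ also has rank $\beta$. Thus $\mathrm{core}(K)$ meets $K$.

Finally, let $K\subseteq K'\subseteq U(K)$. Every clopen superset of $K'$ contains $K$, and $U(K)$ is one of these supersets. Hence $U(K')=U(K)$. ∎

**Proposition 6 (Identification).** Suppose $\mathcal H$ has no infinite VCL tree, and let $0\le\psi(n)=o(n)$. There is a deterministic, permutation-invariant rule $S\mapsto G(S)$, depending on $\eta$, with the following property. Every $\mathcal D$ has a class $G_{\mathcal D}\subseteq\overline{\mathcal H}$ of finite VC dimension, containing a classifier of loss $\mathtt{opt}$, and constants $\eta_{\mathcal D},n_{\mathcal D}>0$, such that
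$$\mathbb P_{S\sim\mathcal D^n}\big[G(S')=G_{\mathcal D}\text{ for all }S'\in B_\eta(S)\big]\ge1-3e^{-\psi(n)}$$
whenever $\eta\le\eta_{\mathcal D}$ and $n\ge n_{\mathcal D}$. If $\mathcal H$ has no infinite Littlestone tree, these classes can be taken to be singletons.

*Proof.* Put $t=\sqrt{\psi(n)/n}$, and define
$$\rho(S)=2\widehat R(S)+3t+3\eta,\qquad K(S)=\{f\in\overline{\mathcal H}:L_S(f)\le\min L_S+2\rho(S)\}.$$
The rule is $G(S)=\mathrm{core}(K(S))$. Let $K_\gamma=\{f\in\overline{\mathcal H}:L_{\mathcal D}(f)\le\mathtt{opt}+\gamma\}$, and put $G_{\mathcal D}=\mathrm{core}(K_0)$. By Lemma 4 and compactness, $K_\gamma\subseteq U(K_0)$ for some $\gamma>0$.

By symmetrization and McDiarmid's inequality, with probability at least $1-3e^{-2nt^2}$,
$$\sup_{\overline{\mathcal H}}|L_S-L_{\mathcal D}|\le2\mathbb E\widehat R+t\qquad\text{and}\qquad|\widehat R(S)-\mathbb E\widehat R|\le t.$$
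An attack changes $\widehat R$ and each empirical loss by at most $\eta$. On this event, every $S'\in B_\eta(S)$ therefore satisfies
$$\sup_{\overline{\mathcal H}}|L_{S'}-L_{\mathcal D}|\le\rho(S')\le2\mathbb E\widehat R+5t+5\eta.$$
The right side is at most $\gamma/4$ for small $\eta$ and large $n$. Then $K_0\subseteq K(S')\subseteq K_\gamma$, and Lemma 5 gives $G(S')=G_{\mathcal D}$.

If there is no infinite Littlestone tree, use finite cores. Keep only the first element of $\mathrm{core}(K(S))\cap K(S)$ in a fixed linear order of $\overline{\mathcal H}$. Choose $\gamma$ also smaller than every positive excess loss in the finite set $\mathrm{core}(K_0)$. On the same event, the output is then the first element of $\mathrm{core}(K_0)\cap K_0$. ∎

We now learn a fixed VC class. It is convenient to draw the target from the sample itself. Put
$$\widehat L_S(\mathcal A)=\frac1n\sum_{i=1}^n\ \sup_{S'\in B_{2\eta}(S)}\ell(\mathcal A(S'),z_i).$$
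Then
$$L_{\mathcal D,\eta}(\mathcal A,n)\le\mathbb E_{S\sim\mathcal D^n}\widehat L_S(\mathcal A).\tag{1}$$
To see this, replace a uniformly random entry of $S$ by the target. The resulting sample $\widetilde S$ has law $\mathcal D^n$, the target is a uniformly random entry of it, and $B_\eta(S)\subseteq B_{2\eta}(\widetilde S)$.

Let $m=16^J$ be the largest power of $16$ not exceeding $1/(2\eta)$, and put $k_j=16^{J-j}$.

> **The learner $\mathcal B_G$**
>
> 1. For $j=0,\dots,J$, create $k_j$ *slots* of weight $2^j$. Give each slot an independent uniform index in $[n]$, and fill it with the corresponding example.
> 2. For $j\ge1$, draw $t_j$ uniformly from $\{0,\dots,k_j-1\}$, and give each slot of level $j$ an independent fair sign.
> 3. Using a fixed tie-breaking rule, return a minimizer over $G$ of
> $$\Phi(f)=\sum_{i=1}^m\ell(f,z_{0,i})+\sum_{j=1}^J2^j\sum_{i=1}^{t_j}\sigma_{j,i}f(x_{j,i}).$$

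Let $\mathfrak R_k$ be the expectation in Fact B(3), with $\mu$ the empirical marginal of $S$. Define
$$\varepsilon(G,S)=8^{-J}+\sum_{j=0}^J8^{-j}\mathfrak R_{k_j}.$$
This quantity is monotone in $G$. Suppose $G$ has VC dimension at most $d\ge1$, and any two of its members disagree on at most a fraction $\Delta$ of $S$. Summing the bounds of Fact B(3) gives
$$\varepsilon(G,S)\le C\sqrt{d\eta},\qquad \varepsilon(G,S)\le C\sqrt{d\eta\Delta\log(e/\Delta)}+Cd\log(e/\Delta)\,\eta^{3/4}.\tag{2}$$
For the first bound we used $\mathfrak R_k\le C\sqrt{d/k}$, which follows from the case $\Delta=1$ and from $\mathfrak R_k\le1$.

**Proposition 7 (Heavy-tailed perturbations).** For every nonempty $G$ and every $S$, with $\varepsilon=\varepsilon(G,S)$,
$$L_S(\mathcal B_G(S))\le\min_GL_S+2\varepsilon,\qquad \frac1n\sum_{i=1}^n\sup_{S'\in B_{2\eta}(S)}\big|\mathcal B_G(S')(x_i)-\mathcal B_G(S)(x_i)\big|\le C\varepsilon .$$

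In particular, by (1) and (2), one weighted empirical risk minimization has excess error $O(\sqrt{d\eta})$ on every distribution.

*Proof.* Compare the output with a fixed minimizer of $L_S$. By symmetrization, the sampling error of level $0$ contributes at most $2\mathfrak R_m$. Since $k\mathfrak R_k$ is nondecreasing in $k$, level $j\ge1$ contributes at most $2^jk_j\mathfrak R_{k_j}/m=8^{-j}\mathfrak R_{k_j}$. This proves the first inequality.

For the second, define the *gap*
$$\Gamma(x)=\Big|\min_{f(x)=0}\Phi(f)-\min_{f(x)=1}\Phi(f)\Big|,$$
which is infinite if one label is unavailable in $G$.

*Claim 1.* If $x$ is an independent uniform point of $S$, then $\mathbb P[\Gamma(x)\le s]\le256s^3\varepsilon$ for all $s\ge1$.

Adding the term $2^j\sigma f(x)$ to $\Phi$ lowers its minimum by $\frac12(2^j-\Gamma(x))_+$, on average over the sign $\sigma$. In distribution, adding this term is the same as increasing $t_j$ by one. The average over $t_j$ therefore telescopes. Going from $t_j=0$ to $t_j=k_j$ lowers the expected minimum by at most $2^jk_j\mathfrak R_{k_j}$. Hence
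$$\tfrac12\,\mathbb E(2^j-\Gamma(x))_+\le2^j\mathfrak R_{k_j}.$$
It follows that $\mathbb P[\Gamma(x)\le2^{j-1}]\le4\mathfrak R_{k_j}\le4\cdot8^j\varepsilon$ for $1\le j\le J$. The bound $4\cdot 8^j\varepsilon$ also holds for $j>J$, since it exceeds $1$. Choosing $j$ with $2^{j-2}<s\le2^{j-1}$ proves the claim.

*Claim 2.* Let $w(Q)$ denote the total weight of a set $Q$ of slots. For every $x$ and every $S'\in B_{2\eta}(S)$,
$$|\mathcal B_G(S')(x)-\mathcal B_G(S)(x)|\le\sum_{Q\ne\emptyset}(2\eta)^{|Q|}\,\mathbb P[\Gamma(x)\le4w(Q)].$$

Run the learner on both samples with the same seed. Changing the examples in $Q$ changes each difference $\Phi(f)-\Phi(g)$ by at most $2w(Q)$. So if the two predictions differ, there is a nonempty $Q$ such that all its indices are poisoned and $\Gamma(x)\le2w(Q)$.

Fix $Q$, and independently redraw the indices of its slots in the clean run. The new gap has the same law as $\Gamma(x)$, is at most $\Gamma(x)+2w(Q)$, and is independent of the original indices of $Q$. Those indices are all poisoned with probability at most $(2\eta)^{|Q|}$. A union bound over $Q$ proves the claim.

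The bound of Claim 2 does not depend on $S'$. By Claim 1, its average over $x$ is at most $C\varepsilon\sum_Q(2\eta)^{|Q|}w(Q)^3$. Writing $w_a\ge1$ for the weight of slot $a$, we have $w(Q)\le\prod_{a\in Q}2w_a$. Therefore
$$\sum_Q(2\eta)^{|Q|}w(Q)^3\le\prod_a(1+16\eta w_a^3)\le\exp\Big(16\eta m\sum_{j\ge0}2^{-j}\Big)\le e^{16}.\qquad∎$$

**Proposition 8 (Below the square root).** Let $G$ have finite VC dimension. There is a permutation-invariant learner $\mathcal A_G$ such that, for every $\mathcal D$,
$$L_{\mathcal D,\eta}(\mathcal A_G,n)\le\inf_GL_{\mathcal D}+o(\sqrt\eta)\qquad\text{as }\eta\to0\text{ and }\eta n\to\infty.$$

*Proof.* Write $L^*=\inf_GL_{\mathcal D}$, and let $C_G$ denote constants that depend only on the VC dimension. Put $\tau_j=2^{-j}\sqrt\eta$, and let $N$ be the largest integer with $16^N\le\eta^{-1/4}$.

**The learner.** Draw $16^N$ *anchors* independently from the points of the sample. A *cell of level $j\ge1$* is a nonempty subclass of $G$ obtained by fixing the labels of the first $16^j$ anchors. Put $G_0=G$. For $1\le j\le N$, let $G_j$ be the lexicographically first cell of level $j$ inside $G_{j-1}$ that satisfies
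$$\min_{G_j}L_S\le\min_{G_{j-1}}L_S+\tau_j.\tag{3}$$

Keeping the anchors fixed, let $s_j(S)$ be the distance from $S$ to the nearest sample that produces a different sequence $G_1,\dots,G_j$. Set $s_j(S)=1$ if there is none. This function is $1$-Lipschitz. Put $q_0=1$, $q_{N+1}=0$, and
$$q_j(S)=\min_{1\le i\le j}\ \min\Big\{1,\ \frac{8\,(s_i(S)-2\eta)_+}{\tau_i}\Big\}.$$
The learner chooses $j\in\{0,\dots,N\}$ with probability $q_j-q_{j+1}$ and runs $\mathcal B_{G_j}$.

**A bound for every sample.** Fix $S$. An attack $S'\in B_{2\eta}(S)$ changes an anchor with probability at most $2\eta^{3/4}=o(\sqrt\eta)$. Up to this error, we may draw the anchors from $S$ and condition on them.

If $q_j(S')>0$, then $s_j(S')>2\eta$, so $G_j(S')=G_j(S)$. Thus the poisoned learner uses only the clean cells. Moreover,
$$\delta_j:=\sup_{S'\in B_{2\eta}(S)}|q_j(S')-q_j(S)|\le16\cdot2^j\sqrt\eta,\qquad\text{so}\qquad\sum_{j\le N}\delta_j=o(1).$$

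Let $u_j(x)=\sup_{S'\in B_{2\eta}(S)}|\mathcal B_{G_j}(S')(x)-\mathcal B_{G_j}(S)(x)|$. For $z=(x,y)$, put $\ell_j(z)=\ell(\mathcal B_{G_j}(S),z)+u_j(x)$. By summation by parts, the poisoned loss at $z$ is at most
$$\sum_{j=0}^N\big(q_j(S)-q_{j+1}(S)\big)\ell_j(z)+\sum_{j=1}^N\delta_j\,|\ell_j(z)-\ell_{j-1}(z)|.$$

Let $\Delta_j$ be the largest fraction of $S$ on which two members of $G_j$ disagree. By Fact B(2), its expectation over the anchors is at most $C_G4^{-j}$. By Proposition 7 and (2), the average of $|\ell_j-\ell_{j-1}|$ over $S$ is at most $\Delta_{j-1}+C_G\sqrt\eta$.

Call a level $i$ *safe* if $q_i(S')=1$ throughout $B_{2\eta}(S)$. Level $0$ is always safe. If $i$ is safe, then $\delta_j=0$ for $j\le i$, and only levels $j\ge i$ are chosen. By (3) and Proposition 7, the poisoned loss averaged over $S$ is then at most
$$\min_{G_i}L_S+2^{-i}\sqrt\eta+C\varepsilon(G_i,S)+16\sqrt\eta\sum_{j>i}2^j\Delta_{j-1}+o(\sqrt\eta),\tag{4}$$
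where the last term is uniform in $S$.

**Every fixed level is eventually safe.** Fix $i\ge1$, and let $S\sim\mathcal D^n$. Put $\xi=\sup_G|L_S-L_{\mathcal D}|$. Since $\eta n\to\infty$, Fact B(1) gives $\mathbb E\xi=o(\sqrt\eta)$.

Let $g$ be the smallest positive value of $\inf_VL_{\mathcal D}-L^*$ over the finitely many cells $V$ of levels at most $i$. Set $g=1$ if there is no such value. The law of the first $16^i$ anchors converges in total variation to that of independent draws from the marginal of $\mathcal D$. Hence, with probability tending to $1$,
$$g>2\sqrt\eta\qquad\text{and}\qquad\xi\le\tau_i/8.$$

Assume these inequalities. Let $j\le i$, and let $S''\in B_{\tau_j/4}(S)$. On every cell, the minimum of $L_{S''}$ is within $3\tau_j/8$ of the infimum of $L_{\mathcal D}$. By induction, at each level up to $j$, test (3) on $S''$ accepts exactly those subcells whose infimum is $L^*$. Thus $s_j(S)\ge\tau_j/4$ for all $j\le i$, and $\inf_{G_i}L_{\mathcal D}=L^*$. Once $4\eta\le\tau_i/8$, it follows that level $i$ is safe.

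By Markov's inequality, $\Delta_i\le2^{-i}$ except with probability $C_G2^{-i}$. When all these events hold, apply (4) at level $i$ with the second bound of (2). Otherwise, apply it at level $0$ with the first bound. In both cases the first term of (4) is at most $L^*+\xi$. By (1),
$$\limsup\frac{L_{\mathcal D,\eta}(\mathcal A_G,n)-L^*}{\sqrt\eta}\le C_G\Big(\sqrt{i2^{-i}}+\sum_{j\ge1}2^j\min\{2^{-i},4^{-j}\}\Big).$$
The right side tends to zero as $i\to\infty$. ∎

**Proof of the upper bounds in Theorem 1.** In part 1, output the single classifier given by Proposition 6. Its excess error is at most $3e^{-\psi(n)}$ for large $n$.

In part 2, apply Proposition 6 with $\psi(n)=\sqrt n$, and then run $\mathcal B_{G(S)}$ or $\mathcal A_{G(S)}$ on the same sample. For large $n$, except with probability $3e^{-\sqrt n}=o(\sqrt{\eta_n})$, this agrees under every attack with the learner for the fixed class $G_{\mathcal D}$. Proposition 7 gives excess error $O(\sqrt{\eta_n})$. If $\eta_nn\to\infty$, Proposition 8 gives $o(\sqrt{\eta_n})$. ∎

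#### 5.1.2 Lower bounds

Fix a learner, a finitely supported $\mathcal D$, a point $x$ of mass zero under $\mathcal D$, and $\pi\in(0,1]$. Let $\mathcal D_\theta$ draw from $\mathcal D$ with probability $1-\pi$, and otherwise return $x$ with a Bernoulli$(\theta)$ label.

Write $P(S)=\mathcal A(S)(x)$. Let $P^+(S)$ and $P^-(S)$ be the supremum and infimum of $P$ over $B_\eta(S)$. Given that the target point is $x$, the adversarial loss exceeds the Bayes loss by
$$e(\theta)=\mathbb E_{S\sim\mathcal D_\theta^n}\big[(1-\theta)P^+(S)+\theta(1-P^-(S))\big]-\min\{\theta,1-\theta\}.$$
Put $e^*=\max_{1/4\le\theta\le3/4}e(\theta)$.

**Lemma 9 (One coin).**

(a) If $\sqrt\eta\le\pi/8$, then $e^*\ge\sqrt\eta/256$.

(b) For every $\lambda\in(0,1/4]$, either $\max_\pm e(\frac12\pm\lambda)\ge\lambda/2$, or
$$e(\tfrac12)\ge\frac{\exp(-4\lambda^2n-6\lambda\sqrt n)}{128\,n\lambda}.$$

(c) If the learner uses $k$ fair bits, then $e^*\ge c\,2^{-k}\min\{1,\eta\sqrt n\}$.

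*Proof.* Let $\mathbb E_\theta$ denote expectation under $\mathcal D_\theta^n$. Put $b=\lfloor\eta n\rfloor\ge\eta n/2$, $\omega=P^+-P^-$, and $\theta_\pm=\frac12\pm\lambda$. Since $P^-\le P\le P^+$, for $\theta\in[\frac14,\frac34]$ we have
$$e(\theta)\ge\tfrac14\mathbb E_\theta\omega,\qquad e(\theta_-)\ge2\lambda\,\mathbb E_{\theta_-}P,\qquad e(\theta_+)\ge2\lambda(1-\mathbb E_{\theta_+}P).\tag{5}$$
Let $\delta=\mathbb E_{\theta_+}P-\mathbb E_{\theta_-}P$. If $\delta\le1/2$, then $\max_\pm e(\theta_\pm)\ge\lambda/2$. This settles (b), and also (a) with $\lambda=\sqrt\eta$. For these two parts we may therefore assume $\delta>1/2$.

Couple the samples for all $\theta$ by giving each copy of $x$ a uniform number in $[0,1]$, and labeling it $1$ when this number is at most $\theta$. As $\theta$ runs from $\theta_-$ to $\theta_+$, the sample passes through states $S^0,\dots,S^T$, changing one label at a time. Here $T\sim\mathrm{Bin}(n,2\pi\lambda)$. Given the current state, each copy labeled $0$ flips at rate $1/(1-\theta)\le4$. Hence every $\phi\ge0$ satisfies
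$$\mathbb E\sum_{t<T}\phi(S^t)\le4n\int_{\theta_-}^{\theta_+}\mathbb E_\theta\phi\;d\theta.\tag{6}$$

(a) Take $\lambda=\sqrt\eta$. Then $\mathbb ET\ge16b\ge16$, so $\mathbb P[T<b]\le1/4$ by Chebyshev's inequality.

Suppose $T\ge b$, and fix a residue modulo $b$. Consider the balls $B_\eta(S^t)$ with $t<T$ in this residue class. The first contains $S^0$, each contains the next center, and the last contains $S^T$. So $P(S^T)-P(S^0)$ is at most the sum of $\omega$ over their centers. Averaging over the residues and using (5) and (6) gives
$$\frac12<\delta\le\frac{32n\lambda}b\,e^*+\frac14.$$
This proves (a).

(b) Let $I(S)$ be the number of copies of $(x,1)$ minus the number of copies of $(x,0)$. By Chebyshev's inequality, with probability at least $7/9$ we have $|I|\le2\lambda n+3\sqrt n$ at both ends of the path. The same bound then holds along the whole path, because $I$ increases.

On samples satisfying this bound, the density of $\mathcal D_\theta^n$ with respect to $\mathcal D_{1/2}^n$ is at most
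$$\exp\big((2\theta-1)I\big)\le\exp(4\lambda^2n+6\lambda\sqrt n).$$
Also $P(S^T)-P(S^0)\le\sum_{t<T}\omega(S^t)$. Applying (6) to $\omega$ restricted to these samples gives
$$\frac12<\delta\le32n\lambda\exp(4\lambda^2n+6\lambda\sqrt n)\,e(\tfrac12)+\frac29.$$
This proves (b).

(c) Let $E=\{S:P(S)\ge1/2\}$. Its probability is continuous in $\theta$. Suppose this probability never equals $1/2$ on $[\frac14,\frac34]$. Then either $\mathbb E_{1/4}P\ge1/4$ or $\mathbb E_{3/4}P\le3/4$, and (5) gives $e^*\ge1/8$.

Otherwise, fix $\theta$ for which $E$ has probability $1/2$, and draw two independent samples from $\mathcal D_\theta^n$. For uniform $v\in\{0,1\}^n$, let $S_v$ take its $i$-th entry from the sample indicated by $v_i$. Let $\mu$ be the fraction of $v$ with $S_v\in E$, and let $\bar v$ be the complement of $v$. The samples $S_v$ and $S_{\bar v}$ are independent with law $\mathcal D_\theta^n$, so
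$$\mathbb E\min\{\mu,1-\mu\}\ge\mathbb P[S_v\in E,\ S_{\bar v}\notin E]=\tfrac14.$$
By Fact C, the ball $B_\eta(S_v)$ meets both $E$ and its complement with probability at least $\frac c4\min\{1,b/\sqrt n\}$. In that event $\omega(S_v)\ge2^{-k}$, because all values of $P$ are multiples of $2^{-k}$. Now apply (5). ∎

The next lemma assembles hard distributions for different sample sizes into a single one.

**Lemma 10.** Fix a learner, a budget $(\eta_n)$, a positive function $R$, and a nonempty family $\mathcal P$ of distributions. Suppose that for every $\mathcal D\in\mathcal P$, $\pi\in(0,1)$, and $M\ge1$, there are $n\ge M$ and $\mathcal D'\in\mathcal P$ within total variation $\pi$ of $\mathcal D$ such that
$$\mathtt{excess}_{\mathcal D',\eta_n}(\mathcal A,n)>MR(n).$$
Then the learner does not achieve the rate $R$.

*Proof.* For fixed $n$, the excess error is $(n+2)$-Lipschitz in total variation. So for each integer $M$, the distributions that satisfy the displayed inequality for some $n\ge M$ form a dense open subset of the closure of $\mathcal P$. This closure is complete. By Baire's theorem, one distribution lies in all these subsets. ∎

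**Proof of the lower bounds in Theorem 1.**

*Part 1.* Let $x$ be a point on which two concepts differ, and take $\pi=1$. The excess error on $\mathcal D_\theta$ is then $e(\theta)$. If it fails to tend to zero for some $\theta$, we are done. Otherwise, for each fixed $\lambda$, the second alternative of Lemma 9(b) holds for all large $n$. Since $\lambda$ is arbitrary, $e(\frac12)\ge\exp(-o(n))$.

*Part 2.* Fix an infinite Littlestone tree. Let $\mathcal P$ consist of the distributions supported on the points of a finite root path, such that the label of the path is a most likely label at each point. Given $\mathcal D\in\mathcal P$, let $x$ be the next point of its path. Both labels of $x$ are consistent with the path, so $x$ is a new point and every $\mathcal D_\theta$ belongs to $\mathcal P$.

Some concept is Bayes optimal for $\mathcal D_\theta$, and at no point can the adversarial loss be smaller than the Bayes loss. Therefore
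$$\mathtt{excess}_{\mathcal D_\theta,\eta}(\mathcal A,n)\ge\pi\,e(\theta).\tag{7}$$
If $\liminf R(n)/\sqrt{\eta_n}=0$, then Lemma 9(a) and (7) verify the hypothesis of Lemma 10. So $R$ is not achievable.

Now suppose that $\eta_nn$ is bounded along a subsequence, and that some learner has excess error $o(\sqrt{\eta_n})$ on every distribution. Fix $\mathcal D\in\mathcal P$ and $\pi$. By (7), $e(\frac12)=o(n^{-1/2})$ along the subsequence.

Apply Lemma 9(b) with $\lambda=M/\sqrt n$, for any fixed $M$. The second alternative eventually fails along the subsequence, so $e^*\ge M/(2\sqrt n)$ there. Since $M$ is arbitrary, Lemma 10 shows that the learner does not achieve the rate $\sqrt{\eta_n}$. This is a contradiction.

*Part 3.* This is known even without poisoning (Bousquet et al., 2021), and we include the short argument. Let $\mathcal P$ consist of the distributions supported on the labeled points of a finite root path of an infinite VCL tree. They all have $\mathtt{opt}=0$.

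Given $\mathcal D\in\mathcal P$, $\pi$, and $n$, extend the path to a node with at least $2n$ points. Move mass $\pi$ uniformly onto these points, and label them by a uniformly random child. With probability at least $\pi/2$, the target is one of these points and is absent from the sample. Hence some child forces error at least $\pi/4$. Lemma 10 now applies to every $R$ tending to zero. ∎

### 5.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Write $k=k_n$ and $\eta=\eta_n$. For fixed $\pi$ and all large $n$, parts (a) and (c) of Lemma 9 give
$$e^*\ge c\big(\sqrt\eta+2^{-k}\min\{1,\eta\sqrt n\}\big).$$
The lower bound follows from (7) and Lemma 10.

For the upper bound, let $\mathcal A$ be the learner from Theorem 1 that achieves the rate $\sqrt{\eta_n}$. Its prediction probabilities are invariant under permutations of the sample.

Fix a Borel linear order on $\mathcal Z$, and split the sample into $\lfloor n/2\rfloor$ consecutive pairs. Let $N$ be the number of pairs with unequal entries, and let $W$ be the number of increasing pairs. Define
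$$U(S)=\mathbb P[\mathrm{Bin}(N,\tfrac12)\le W]\in(0,1].$$
The new learner acts as follows. If one example occupies at least a fraction $1-\eta$ of the sample, it predicts the label of that example everywhere. Otherwise it reads its seed as a uniform $r\in\{0,\dots,2^k-1\}$, and predicts $1$ at $x$ exactly when
$$r+U(S)\le2^k\mathcal A(S)(x).$$

If $\mathcal D$ is a point mass, this learner makes no mistakes. Otherwise, $N\ge c_{\mathcal D}n$ except with exponentially small probability. Assume this bound. For large $n$, no attack can trigger the first rule, since that would require $N\le2\eta n$. Nor can an attack reduce $N$ by half.

Each atom of $\mathrm{Bin}(N,\frac12)$ has mass at most $N^{-1/2}$, and one replacement changes $N$ and $W$ by at most one each. By Pascal's rule, it changes $U$ by $O(N^{-1/2})$. Hence
$$|U(S')-U(S)|\le\zeta:=C_{\mathcal D}\min\{1,\eta\sqrt n\}\qquad\text{for all }S'\in B_\eta(S).$$

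Condition on the target $(x,y)$, on the unordered pairs, and on any unpaired entry. By permutation invariance, this fixes $P^+=\sup_{S'\in B_\eta(S)}\mathcal A(S')(x)$, while $W\sim\mathrm{Bin}(N,\frac12)$. So the distribution function of $2^{-k}(r+U(S))$ is within $2^{-k}N^{-1/2}$ of the uniform one.

If $y=0$, an adversary who sees $r$ can succeed only when $r+U(S)\le2^kP^++\zeta$. This has probability at most $P^++2^{-k}(\zeta+N^{-1/2})$. The case $y=1$ is symmetric. Since $\eta\ge1/n$, we have $N^{-1/2}=O_{\mathcal D}(\min\{1,\eta\sqrt n\})$. Taking expectations gives the claimed rate. ∎

**Proof of Theorem 3.** Part 1 is the singleton case of Proposition 6, with $\psi(n)=\sqrt n$. Part 2 follows by combining Propositions 6 and 8 as in the proof of Theorem 1.

For part 3, use the family $\mathcal P$ from the lower bound in part 2 of Theorem 1. Fix $\mathcal D\in\mathcal P$, $\pi\in(0,1)$, and $M\ge1$. Choose $\eta\le\min\{1/M,(\pi/8)^2\}$ so small that
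$$\pi\sqrt\eta/512-\eta\ge\varphi(\eta).$$
Apply Lemma 9(a) to the learner tuned for $\eta$, but with attack radius $\eta/4$. By (7), for each large $n$ some $\theta_n$ gives excess error at least $\pi\sqrt\eta/512$ at this radius. Let $\theta$ be a limit point of $(\theta_n)$.

Let $\mathcal D'$ be any distribution within total variation $\eta/4$ of $\mathcal D_\theta$. For infinitely many $n$, it is within $\eta/2$ of $\mathcal D_{\theta_n}$. For these $n$, the two samples can be coupled to lie within distance $3\eta/4$ with probability $1-o(1)$. The two targets then differ with probability at most $\eta/2$, and the two values of $\mathtt{opt}$ differ by at most $\eta/2$.

An adversary with budget $\eta$ can therefore convert one sample into the other and then carry out the attack of radius $\eta/4$. This gives
$$\mathtt{plateau}_{\mathcal D'}(\eta)\ge\pi\sqrt\eta/512-\eta\ge\varphi(\eta).$$
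So the distributions satisfying this inequality for some $\eta\le1/M$ contain a dense open subset of the closure of $\mathcal P$. By Baire's theorem, one distribution works for every $M$. ∎
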